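# Probability Inequalities for Likelihood Ratios of Arbitrary Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_1,\dots,Y_n$ be i.i.d. with density $p_0$, let $\mathscr F$ be a countable class of densities, and let $T$ be any statistic of the whole sample, possibly randomized. We show that the likelihood ratios of $T$, which need not be products, are uniformly exponentially small away from $p_0$, with probability exponentially close to one. Distance is measured by the Bhattacharyya divergence between laws of $T$, minimized over Hellinger perturbations of the candidate density at a quadratic cost. No perturbation is needed if the ratios of members of $\mathscr F$ are bounded. The only condition is that the distance exceed a multiple of the minimax regret $R$ of $\mathscr F$, and $R$ is controlled by the entropy integral of Wong and Shen (1995). For every class with $R\le n$, this threshold has the right order, up to an additive constant, in the worst case over $T$ and over $p_0$ on an enlarged sample space. When $T$ is the full sample we recover the Wong–Shen inequality with any exponents satisfying $c_1+2c_2<1$; it fails if $c_1+2c_2>1$. Convergence rates follow for sieve MLEs computed from $T$.

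## 1. Introduction

Let $Y=(Y_1,\dots,Y_n)$ be an i.i.d. sample from a density $p_0$ on a standard Borel space $\mathscr Y$. Without loss of generality the dominating measure $\mu$ is a probability measure. Write
$$p^n(y)=\prod_{i=1}^np(y_i),\qquad h(p,q)=\|p^{1/2}-q^{1/2}\|_2 .$$
Let $\mathscr F$ be a class of densities, which may depend on $n$ and need not contain $p_0$. For measurability we take $\mathscr F$ countable. The moment inequalities below extend to a separable class whenever their integrands are continuous in $p$.

Let $H(u)$ be the logarithm of the least number of brackets of Hellinger size $u$ that cover $\mathscr F$. Theorem 1 of Wong and Shen (1995) gives constants $c_1,\dots,c_4>0$ such that
$$\int_{\varepsilon^2/2^8}^{\sqrt2\varepsilon}H^{1/2}(u/c_3)\,du\le c_4n^{1/2}\varepsilon^2\tag{1.1}$$
implies
$$P\Big(\sup_{p\in\mathscr F:\,h(p,p_0)\ge\varepsilon}\frac{p^n(Y)}{p_0^n(Y)}\ge e^{-c_1n\varepsilon^2}\Big)\le4e^{-c_2n\varepsilon^2}.\tag{1.2}$$
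Their values are $c_1=1/24$ and $c_2\approx7.7\times10^{-5}$. Later developments include van de Geer (1995, 2000), Birgé and Massart (1998), Massart (2007) and Kaji (2026). These treat the log likelihood as an empirical process or a martingale. That approach also covers observations that are made incomplete one at a time; see Zou, Hu, Kremling and Näf (2026).

Often, however, the sample is reduced jointly. One may see only ranks, counts without labels, a randomized summary, or the output of a system driven by the $Y_i$. The likelihood is then an integral over the unobserved sample. This paper extends (1.2) to every such reduction.

Let $T$ be a statistic, that is, a random element of a standard Borel space whose conditional law given $Y$ is known and fixed. Let $E_\mu$ denote expectation when the $Y_i$ have law $\mu$. Under a density $q$, the statistic has density $q^T=E_\mu[q^n(Y)\mid T]$. Define
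$$\Lambda_p=\frac{p^T}{p_0^T},\qquad D(q)=-2\log E_\mu\big[(q^Tp_0^T)^{1/2}\big].$$
Thus $D$ is the Bhattacharyya divergence (the Rényi divergence of order $1/2$) between two laws of $T$. For a single density the situation is simple.

**Lemma 1.** *If $D(p)\ge r$, then $P(\Lambda_p\ge e^{-cr})\le e^{-(1-c)r/2}$.*

*Proof.* Apply Markov's inequality to $\Lambda_p^{1/2}$, whose mean is $e^{-D(p)/2}$. □

Two more quantities are needed to make this uniform. The first is the minimax regret of Shtarkov (1987),
$$R=R_n(\mathscr F)=\log\int\sup_{p\in\mathscr F}p^n\,d\mu^n .$$
It does not involve $T$ or $p_0$, and it is assumed finite except in Sections 6 and 7. The second is, for $L\ge1$,
$$D_L(p)=\inf_q\{D(q)+Ln\,h^2(p,q)\},$$
where $q$ ranges over all densities. So $D_L(p)$ is large when $T$ distinguishes $p_0$ from every density near $p$. If $T=Y$, then $D(q)\ge nh^2(q,p_0)$, and the triangle inequality gives
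$$D_L(p)\ge\frac L{L+1}\,n\,h^2(p,p_0).\tag{1.3}$$

The main result is proved in Section 3. For any $c_1,c_2>0$ with $c_1+2c_2<1$, there are constants $L$ and $C$, depending on nothing else, such that for every statistic $T$ and every $r\ge CR$,
$$P\Big(\sup_{p\in\mathscr F:\,D_L(p)\ge r}\Lambda_p\ge e^{-c_1r}\Big)\le\sqrt2\,e^{-c_2r}.\tag{1.4}$$
The exponents thus come arbitrarily close to those of Lemma 1. If the ratios of members of $\mathscr F$ are bounded, an inequality of the same kind holds with $D$ itself.

The closest earlier results on likelihoods of statistics concern discrete data. Acharya, Das, Orlitsky and Suresh (2017) showed that the MLE based on a statistic with finite range competes with any other estimator. Its error probability is larger by a factor equal to the size of the range. For the unlabeled counts of a discrete sample, Han and Shiragur (2021) reduced this factor by covering the underlying model and using data processing. The idea of charging the complexity to the unreduced model is present in their work. Here both the model and the statistic are arbitrary. For complete data, risk bounds in terms of code lengths go back to Barron and Cover (1991). Grünwald and Mehta (2019) give bounds in terms of the Shtarkov integral of a transformed class.

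The proof of (1.4) uses no chaining. In Section 2 we show that a density selected from $\mathscr F$ after seeing the data can be replaced by a nearby density that fits almost as well and carries little information about the data. The construction conditions on a small part of an exchangeable sequence. This device is familiar from information-theoretic de Finetti theorems [Brandão and Harrow (2013); Berta, Gavalakis and Kontoyiannis (2023)].

Section 4 gives rates for sieve MLEs based on $T$, and Section 5 gives examples, including nonparametric hidden Markov models. In Section 6 we bound $R$ by the entropy integral. It follows that, for suitable $c_3$ and $c_4$, (1.1) implies (1.2) whenever $c_1+2c_2<1$. Section 7 shows that, in the worst case, neither the order of the threshold nor the range of exponents can be improved, and that $D_L$ cannot in general be replaced by $D$. For one particular statistic a smaller threshold may of course suffice.

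We end the introduction with the property of $R$ that drives the construction. It is a form of the chain-rule argument of Yang and Barron (1999). The letter $f$ denotes generic conditional densities with respect to powers of $\mu$.

**Lemma 2.** *Let $p_\theta$ be a random member of $\mathscr F$, let $X=(X_1,\dots,X_j)$ with $1\le j\le n$, and let $V$ be any random element. Assume that the logarithms below are integrable. Then*
$$E\log\frac{p_\theta^j(X)}{f(X\mid V)}\le R.$$
*If $X$ is exchangeable given $(\theta,V)$, then the numbers*
$$d_i=E\log\frac{f(X_i\mid X_1,\dots,X_{i-1},V)}{p_\theta(X_i)}$$
*are nondecreasing in $i$, and $d_j\ge-R/j$.*

*Proof.* Since $\int\sup_pp^i(x)p(z)\,d\mu(z)\ge\sup_pp^i(x)$, we have $R_j(\mathscr F)\le R$. Jensen's inequality gives the first claim. Under exchangeability, $E\log p_\theta(X_i)$ does not depend on $i$. Dropping $X_1$ from the conditioning can only decrease $E\log f$, so $d_{i+1}\ge d_i$. Finally, $d_1+\dots+d_j\ge-R$ by the first claim. □

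## 2. Decoupling a selected density from the sample

Fix $L\ge1$ and put
$$t=\frac1{2L+1},\qquad\gamma=\frac1{1+2t}=\frac{2L+1}{2L+3}.$$
We write $I$ for mutual information and $K$ for the Kullback–Leibler number. In this section $Y$ is not assumed to be i.i.d.

**Lemma 3.** *Let $p_\theta$ be a random member of a finite subclass of $\mathscr F$. Suppose that, given $\theta$, the vector $Y$ has a symmetric density bounded by a constant times $p_\theta^n$. Put $\Delta=E\log\{f(Y)/p_\theta^n(Y)\}$. Then there are a random element $U$, a density $q_U$ determined by $U$, and a number $J\ge0$ such that*
$$I(U;\theta,Y)+J\le5R+2t\Delta,\tag{2.1}$$
$$E\log\frac{p_\theta^n(Y)}{q_U^n(Y)}+Ln\,Eh^2(p_\theta,q_U)\le32LR+\log2+J.\tag{2.2}$$

The proof occupies Sections 2.1–2.3. The statement does not depend on the dominating measure, so we may take it to be the average of the finitely many laws involved. Any collection of distinct observations below then has a bounded joint density, and all the logarithms are integrable.

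### 2.1. A predictive density

Given $(\theta,Y)$, let $V$ consist of $n-1$ independent draws from $p_\theta$. Let $\bar p$ be the conditional density, given $V$, of one more such draw. Lemma 2 and the inequality $h^2\le K$ give
$$I(V;\theta,Y)=I(V;\theta)\le R,\qquad Eh^2(p_\theta,\bar p)\le R/n.\tag{2.3}$$

Put $k=\lfloor n/8\rfloor$. Let $Z_1,\dots,Z_{k+1}$ be further independent draws from $p_\theta$, and let $b_1,\dots,b_{k+1}$ be independent Bernoulli$(t)$ variables, independent of everything else. Define $X_j=Y_j$ if $b_j=1$, and $X_j=Z_j$ otherwise. Write $X=(X_1,\dots,X_k)$, and let $g=g_{V,X}$ be the conditional density of $X_{k+1}$ given $(V,X)$.

The variables $X_1,\dots,X_{k+1}$ are exchangeable given $(\theta,V)$. With $\kappa=EK(p_\theta,g)$, Lemma 2 yields
$$t\,E\log\frac{p_\theta}{g}(Y_{k+1})+(1-t)\kappa=E\log\frac{p_\theta}{g}(X_{k+1})\le\frac R{k+1}.$$
Since $(1-t)/t=2L$ and $n\le8(k+1)$,
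$$nE\log\frac{p_\theta}{g}(Y_{k+1})+2Ln\kappa\le8(2L+1)R.\tag{2.4}$$

### 2.2. Information about the remaining observations

For $m\le n-2k$ put $W_m=(Y_{k+1},\dots,Y_{k+m})$. We claim that
$$I(X;W_m\mid V)\le R+t(\Delta+2R).\tag{2.5}$$
Lemma 2 gives $\Delta\ge-R$, so the claim is trivial if $k=0$. Suppose $k\ge1$.

Let $d_1\le\dots\le d_n$ be the numbers of Lemma 2 for the sequence $Y$, given $V$. By (2.3), their sum is $\Delta+I(Y;V)\le\Delta+R$. The sum of the first $n-k$ is at least $-R$. Hence the last $k$ sum to at most $\Delta+2R$, and
$$d_j\le(\Delta+2R)/k\qquad\text{for }j\le n-k.\tag{2.6}$$

Given $b=(b_1,\dots,b_k)$, split $X$ into the part $X'$ taken from $Y$, of length $N$, and the part $X''$ taken from $Z$. Apply Lemma 2 to $f(X\mid V)$, and add $b$ to the conditioning in $f(X\mid W_m,V)$. This gives
$$I(X;W_m\mid V)\le R+E\log\frac{f(X'\mid W_m,V,b)}{p_\theta^N(X')}+E\log\frac{f(X''\mid X',W_m,V,b)}{p_\theta^{k-N}(X'')}.$$
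The last term is nonpositive, because its denominator is the conditional density of $X''$ when $\theta$ is also given. By exchangeability, the middle term equals $E\sum_{j=m+1}^{m+N}d_j$. Now $m+N\le n-k$ and $EN=tk$, so (2.6) proves (2.5).

### 2.3. Splitting and merging

The density $g$ predicts the observations that were not used to build it. To serve all $n$ observations, we build one copy of $g$ for each of two blocks, using resampled data.

Let $\Sigma$ be the set of $\sigma\in\{0,1\}^n$ in which each symbol occurs at most $n-2k$ times. Then $|\Sigma|\ge2^{n-1}$. This is trivial for $n<8$, and follows from Chebyshev's inequality for $n\ge8$. Take $\sigma$ uniform on $\Sigma$ and independent of $(\theta,Y,V)$. For $s=0,1$, let $Y^{(s)}=(Y_i:\sigma_i=s)$, and let $m_s$ be its length.

Given $(\theta,Y,V,\sigma)$, draw two independent pairs $(\theta_s,X^{(s)})$, $s=0,1$. The law of the $s$th pair is the conditional law of $(\theta,X)$ given $(V,W_{m_s})$, evaluated at $(V,Y^{(s)})$. By exchangeability, conditionally on $\sigma$,
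$$(V,Y^{(s)},\theta_s,X^{(s)})\ \overset{d}{=}\ (V,W_{m_s},\theta,X).\tag{2.7}$$
In particular, $(V,X^{(s)})$ is independent of $\sigma$. Define
$$U=(V,X^{(0)},X^{(1)}),\quad g_s=g_{V,X^{(s)}},\quad q_U=\tfrac12(g_0+g_1),\quad J=I(\sigma;U\mid\theta,Y).$$

The chain rule and the conditional independence of the two draws give
$$I(U;\theta,Y)+J=I(U;\theta,Y,\sigma)\le I(V;\theta)+\sum_{s=0}^1I(X^{(s)};Y^{(s)}\mid V,\sigma).$$
By (2.3), (2.5) and (2.7), this is at most $3R+2t(\Delta+2R)$. Since $t\le1/3$, (2.1) follows.

We turn to (2.2). By (2.7), $E\log g_{\sigma_i}(Y_i)=E\log g(Y_{k+1})$ for each $i$. Hence
$$E\sum_{i=1}^n\log\frac{p_\theta}{g_{\sigma_i}}(Y_i)=nE\log\frac{p_\theta}{g}(Y_{k+1}).\tag{2.8}$$
For fixed $(U,\theta,Y)$, the function $\sigma\mapsto\prod_i g_{\sigma_i}(Y_i)/\{2q_U(Y_i)\}$ is a probability mass function on $\{0,1\}^n$. Its expected logarithm is therefore at most minus the conditional entropy of $\sigma$ given $(U,\theta,Y)$. That entropy is $\log|\Sigma|-J$. Thus
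$$E\sum_{i=1}^n\log\frac{g_{\sigma_i}}{q_U}(Y_i)\le n\log2-\log|\Sigma|+J\le\log2+J.\tag{2.9}$$

Both $(V,\theta)$ and $(V,\theta_s)$ satisfy the second inequality in (2.3), so $Eh^2(p_\theta,p_{\theta_s})\le4R/n$. Also $Eh^2(p_{\theta_s},g_s)\le\kappa$ by (2.7). The triangle inequality and the convexity of $h^2$ give
$$Eh^2(p_\theta,q_U)\le2\kappa+8R/n.\tag{2.10}$$
By (2.4) and (2.8)–(2.10), the left side of (2.2) is at most $(24L+8)R+\log2+J$. This proves Lemma 3. □

### 2.4. A change of measure

The next lemma replaces a density selected by $T$ with a fixed density.

**Lemma 4.** *Let $\hat p\in\mathscr F$ and $\psi\in[0,\infty)$ be measurable functions of $T$, and let $0<\alpha\le1$. Put*
$$\Gamma=\sup_qE_\mu\Big[\psi\,\hat p^n(Y)^{1-\alpha}\big\{q^n(Y)e^{-Lnh^2(\hat p,q)}\big\}^\alpha\Big],$$
*where the supremum is over all densities. Then*
$$E_\mu[\psi^\gamma\hat p^T]\le\big(2^\alpha e^{(32\alpha L+5)R}\,\Gamma\big)^\gamma .$$

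*Proof.* By monotone convergence, we may assume that on $\{\psi>0\}$ the function $\psi$ is bounded away from $0$ and $\infty$ and $\hat p$ takes finitely many values. Let $A=E_\mu[\psi^\gamma\hat p^T]$, which we may assume positive, and put $w=\psi^\gamma/A$.

In this proof, $E$ refers to the law of $(Y,T)$ that has density $w\,\hat p^n(Y)$ relative to its law under $\mu$. Let $p_\theta=\hat p$, and let $Y'$ be a uniformly random rearrangement of $Y$. Then Lemma 3 applies to $(\theta,Y')$. The density $f$ of $Y'$ is symmetric, so Jensen's inequality gives
$$\Delta-E\log w=E\log\frac{f(Y)}{w\,\hat p^n(Y)}\le\log E_\mu f(Y)=0.$$

Generate $U$ from $(\theta,Y')$, so that $I(U;Y,T)\le I(U;\theta,Y')$. Define
$$F_u=\frac\psi w\Big\{\frac{q_u^n(Y)}{\hat p^n(Y)}\,e^{-Lnh^2(\hat p,q_u)}\Big\}^\alpha .$$
For every fixed $u$ we have $EF_u\le\Gamma$. Apply the Donsker–Varadhan inequality to the joint law of $U$ and $(Y,T)$ and the product of their marginals, as in Xu and Raginsky (2017). It gives
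$$E\log F_U\le I(U;Y,T)+\log\Gamma .$$
Now use (2.1), (2.2), $\alpha J\le J$ and $\Delta\le E\log w$ to obtain
$$\log\Gamma\ge E\log\psi-(1+2t)E\log w-\alpha(32LR+\log2)-5R.$$
Since $(1+2t)\gamma=1$, the first two terms on the right sum to $\gamma^{-1}\log A$. □

## 3. Uniform bounds for the likelihood ratios of a statistic

From now on, $P$ and $E$ again refer to sampling from $p_0$.

**Theorem 1.** *For every countable class $\mathscr F$, every density $p_0$, every statistic $T$ and every $L\ge1$, with $\gamma=(2L+1)/(2L+3)$,*
$$E\sup_{p\in\mathscr F}\Lambda_p^{1-\gamma/2}e^{\gamma D_L(p)/2}\le\sqrt2\,e^{21LR}.\tag{3.1}$$
*Consequently, if $c_1,c_2>0$ and*
$$a=\gamma/2-c_1(1-\gamma/2)-c_2>0,$$
*then (1.4) holds for all $r\ge21LR/a$. If $c_1+2c_2<1$, then $a>0$ for all sufficiently large $L$.*

**Remark.** The proof uses only that $p_0^T$ is a density for $T$. The theorem therefore remains true when the actual law of $T$ has any density relative to its law under $\mu$, whether or not it arises from an i.i.d. sample.

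*Proof of Theorem 1.* Let $\hat p$ maximize the expression in (3.1) over a finite subclass. Put
$$\psi=(p_0^T/\hat p^T)^{1/2}e^{D_L(\hat p)/2}$$
where $\hat p^T>0$, and $\psi=0$ elsewhere. Then $E_\mu[\psi^\gamma\hat p^T]$ is the left side of (3.1) for this subclass.

We apply Lemma 4 with $\alpha=1/2$. Conditionally on $T$, the density $\hat p$ is fixed, and the Cauchy–Schwarz inequality gives
$$E_\mu\big[(\hat p^nq^n)^{1/2}\mid T\big]\le(\hat p^Tq^T)^{1/2}.$$
By definition, $D_L(\hat p)-Lnh^2(\hat p,q)\le D(q)$. The expectation defining $\Gamma$ is therefore zero if $D(q)=\infty$, and is otherwise at most
$$e^{D(q)/2}E_\mu\big[(p_0^Tq^T)^{1/2}\big]=1.$$
Hence $\Gamma\le1$. Lemma 4 and monotone convergence prove (3.1).

On the event in (1.4), the supremum in (3.1) is at least $e^{(a+c_2)r}$. Markov's inequality gives (1.4). Finally, $a\to(1-c_1-2c_2)/2$ as $L\to\infty$. □

When the members of $\mathscr F$ are comparable, the perturbation in $D_L$ can be removed.

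**Theorem 2.** *Suppose that $p\le Bp'$ for all $p,p'\in\mathscr F$, where $B\ge1$. Then for every $p_0$, every statistic $T$ and every $r>0$,*
$$P\Big(\sup_{p\in\mathscr F:\,D(p)\ge r}\Lambda_p\ge e^{-r/20}\Big)\le2e^{70BR-r/10}.$$

*Proof.* Discard those $p$ with $D(p)=\infty$, since for them $\Lambda_p=0$ a.s. Take $L=6B$ and $\alpha=1/3$. Let $\hat p$ maximize $\Lambda_p^{1-\gamma/3}e^{\gamma D(p)/6}$ over a finite subclass, and put $\psi=(p_0^T/\hat p^T)^{1/3}e^{D(\hat p)/6}$ on $\{\hat p^T>0\}$ and $\psi=0$ elsewhere.

Fix a density $q$. With $F=\sup_{p\in\mathscr F}p$, define
$$\tilde q=\min(q,4F),\qquad v=(q-4F)_+/4 .$$
For each $p\in\mathscr F$ we have $pq\le(p+v)\tilde q$. Also $v\le(q^{1/2}-p^{1/2})^2$, so $\int v\le h^2(p,q)$. Hölder's inequality, followed by the conditional Cauchy–Schwarz inequality, bounds the expectation defining $\Gamma$ by $A_1^{1/3}A_2^{2/3}$, where
$$A_1=E_\mu\big[(\hat p+v)^n(Y)\,e^{-nh^2(\hat p,q)}\big],$$
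$$A_2=E_\mu\big[(p_0^T\tilde q^T)^{1/2}e^{D(\hat p)/4-(L-1)nh^2(\hat p,q)/2}\big].$$
Expanding the product, and using $R_j(\mathscr F)\le R$ for $j\le n$, we get
$$A_1\le e^R\Big(1+\int v\Big)^ne^{-n\int v}\le e^R .$$

For every $p\in\mathscr F$ we have $\tilde q\le4Bp$ and $h(p,\tilde q)\le h(p,q)$. Hence
$$\int\tilde q^2/p\le1+\int(\tilde q-p)^2/p\le1+9Bh^2(p,q).$$
Hölder's inequality gives the first bound below. The second follows from $E_\mu[(\tilde q^T)^2/p^T]\le(\int\tilde q^2/p)^n$, which is again conditional Cauchy–Schwarz:
$$E_\mu(p_0^T\tilde q^T)^{1/2}\le\big\{E_\mu(p_0^Tp^T)^{1/2}\big\}^{1/2}\Big\{E_\mu\frac{(\tilde q^T)^2}{p^T}\Big\}^{1/4}\le e^{-D(p)/4+9Bnh^2(p,q)/4}.$$
This holds for every $p\in\mathscr F$, and $(L-1)/2\ge9B/4$. Therefore $A_2\le1$ and $\Gamma\le e^{R/3}$. Lemma 4 now yields
$$E\sup_{p\in\mathscr F}\Lambda_p^{1-\gamma/3}e^{\gamma D(p)/6}\le2e^{70BR}.\tag{3.2}$$
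Since $\gamma\ge13/15$, we have $\gamma/6-(1-\gamma/3)/20\ge1/10$. Apply Markov's inequality. □

## 4. Rates for MLEs and sieve MLEs computed from a statistic

Call a measurable $\hat p=\hat p(T)\in\mathscr F$ an *$\eta$-MLE* if
$$\hat p^T\ge e^{-\eta}\sup_{p\in\mathscr F}p^T .$$
When $p_0\notin\mathscr F$, the class plays the role of a sieve.

**Theorem 3.** *For every statistic $T$, every $\eta$-MLE and every $L\ge1$,*
$$ED_L(\hat p)\le\Big(1+\frac2L\Big)\Big\{\inf_{p\in\mathscr F}K(p_0^T,p^T)+\eta\Big\}+70LR+2 .$$

*Proof.* Jensen's inequality and (3.1) give
$$(1-\gamma/2)E\log\Lambda_{\hat p}+(\gamma/2)ED_L(\hat p)\le21LR+\log\sqrt2 .$$
For each $p\in\mathscr F$ we have $E\log\Lambda_{\hat p}\ge-K(p_0^T,p^T)-\eta$. It remains to note that $\gamma/2\ge3/10$ and $(2-\gamma)/\gamma\le1+2/L$. □

The approximation term satisfies $K(p_0^T,p^T)\le nK(p_0,p)$, and it can be much smaller.

The next result compares the MLE with any other estimator based on $T$. It has the form of the bounds of Acharya et al. (2017) and Han and Shiragur (2021), but the range of $T$ plays no part. Let $\vartheta$ be a functional of the density, with values in a separable metric space with metric $d$.

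**Theorem 4.** *Let $p_0\in\mathscr F$, $L\ge2$ and $e^{-n}\le\delta\le1$. Let $\mathscr N$ be the set of densities $q$ with $Lnh^2(p,q)\le\log(1/\delta)$ for some $p\in\mathscr F$. Suppose that some estimator $\tilde\vartheta(T)$ satisfies*
$$P_q\{d(\tilde\vartheta,\vartheta(q))>\rho\}\le\delta\qquad\text{for all }q\in\mathscr N .$$
*Then every $\eta$-MLE satisfies*
$$P\{d(\vartheta(\hat p),\vartheta(p_0))>4\rho\}\le11\,e^{\eta+37LR}\,\delta^{1-1/L}.$$

*Proof.* Let $\psi$ be the indicator of $\{d(\tilde\vartheta,\vartheta(\hat p))>3\rho\}$. The probability in question is at most $\delta+e^\eta E_\mu[\psi\hat p^T]$. We apply Lemma 4 with $\alpha=1$, for which
$$\Gamma=\sup_qE_q\big[\psi\,e^{-Lnh^2(\hat p,q)}\big].$$
If $q\notin\mathscr N$, this expectation is at most $\delta$.

Let $q\in\mathscr N$. Outside an event of $P_q$-probability at most $\delta$, $\psi=1$ implies $d(\vartheta(\hat p),\vartheta(q))>2\rho$. Consider any fixed $p\in\mathscr F$ with $d(\vartheta(p),\vartheta(q))>2\rho$. The estimator $\tilde\vartheta$ yields a test between $p$ and $q$ with both error probabilities at most $\delta$. Hence
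$$\{1-h^2(p,q)/2\}^n\le2\delta^{1/2}.$$
If $h^2(p,q)\le1$, this gives $e^{-2nh^2(p,q)}\le4\delta$. Otherwise $e^{-nh^2(p,q)}\le\delta$. Thus $\Gamma\le5\delta$. Lemma 4 and the inequality $\gamma\ge1-1/L$ finish the proof. □

## 5. Two examples

Let $\mathscr G$ be the class of densities on $[0,1]$ whose square roots lie in a fixed Hölder ball of smoothness $s>1/2$. Its bracketing entropy is $O(u^{-1/s})$ [Kolmogorov and Tihomirov (1959)]. Lemma 5 below therefore gives
$$R_n(\mathscr G)=O(n^{1/(2s+1)}).$$
In both examples, the integrand of the relevant inequality, (3.2) or (3.1), is continuous in the parameters for the supremum norm. Countability is thus no restriction.

**Example 1 (Arbitrary reduction of a smooth sample).** Let $\mathscr F$ consist of the members of $\mathscr G$ that are bounded below by a fixed positive constant, and let $p_0\in\mathscr F$. By (3.2), there is a constant $C$ such that, for every statistic $T$ and every $1$-MLE based on it,
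$$P\{D(\hat p)\ge r\}\le2e^{-r/20}\qquad\text{for all }r\ge Cn^{1/(2s+1)}.$$
The same $C$ serves for all ways of aggregating, quantizing or randomizing the sample.

**Example 2 (Hidden Markov models).** Consider a chain on $\{1,\dots,m\}$, started at a known state $S_0$, with all transition probabilities at least $\tau>0$. The emission densities belong to $\mathscr G$ and may vanish. We observe the outputs $T=(T_1,\dots,T_n)$, and we assume that the model contains the truth.

The vector $T$ is a statistic of an i.i.d. sample. Let $Y_i=(\xi_{ij},\zeta_{ij})_{j\le m}$ have independent components, where $\xi_{ij}$ is drawn from the $j$th row of the transition matrix and $\zeta_{ij}$ from the $j$th emission density. Set
$$S_i=\xi_{i,S_{i-1}},\qquad T_i=\zeta_{i,S_i}.$$
Regret is subadditive over independent components. For an $m$-point alphabet it is at most $m\log(n+1)$, by counting types. Hence
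$$R\le m^2\log(n+1)+mR_n(\mathscr G)=O(n^{1/(2s+1)}).$$

Fix $\ell$, let $\pi_p$ be the stationary law of $\ell$ consecutive outputs, and let $\|\cdot\|$ denote total variation distance. We show that
$$D_1(p)\ge cn\|\pi_p-\pi_{p_0}\|^2-C,\tag{5.1}$$
where $c>0$ and $C$ depend only on $(m,\tau,\ell)$.

Call $Y_i$ a *reset* if $\xi_{ij}=1$ for all $j$. Under $p\in\mathscr F$ a reset has probability at least $\beta=\tau^m$. In the infimum defining $D_1(p)$, densities $q$ with $h^2(p,q)>\beta/4$ contribute at least $n\beta/4$. Under any other $q$, a reset has probability at least $\beta/4$, so $\pi_q$ is well defined. Coupling the two input sequences back to the last reset gives
$$\|\pi_p-\pi_q\|\le(\ell+1/\beta)\,h(p,q).$$

Now count the blocks of $\ell$ consecutive outputs that fall in a set attaining $\|\pi_q-\pi_{p_0}\|$. Changing one input, or the initial state, changes the conditional expectation of this count by at most $\ell+4/\beta$, because the effect ends at the next reset. By Azuma's inequality, thresholding the count tests $q$ against $p_0$ with both error probabilities at most $C\exp(-cn\|\pi_q-\pi_{p_0}\|^2)$. Hence $D(q)\ge cn\|\pi_q-\pi_{p_0}\|^2-C$, with new constants. The triangle inequality proves (5.1).

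By Theorem 3, any $1$-MLE for the ordinary hidden Markov likelihood satisfies
$$E\|\pi_{\hat p}-\pi_{p_0}\|^2=O(n^{-2s/(2s+1)}).$$
This is the classical rate for i.i.d. data, with no logarithmic loss. Lehéricy (2018) treats a stronger loss and allows misspecification and model selection, at the price of logarithmic factors and tail conditions on the emission densities.

## 6. An inequality for the regret

The next lemma connects $R$ with condition (1.1). Its method is that of Opper and Haussler (1999) and Grünwald and Mehta (2019), applied within each bracket.

We use two standard results. Let $\zeta=\max_\phi\sum_{i=1}^n\phi(Y_i)$, where $\phi$ ranges over a finite class of centered functions with $|\phi|\le b$ and $E\phi^2\le\sigma^2$. Let $H_2$ be the $L_2$ bracketing entropy of this class. Theorem 6.8 of Massart (2007) gives, for an absolute constant $C$,
$$E\zeta\le C\Big\{n^{1/2}\int_0^\sigma\min(H_2(x),n)^{1/2}dx+(b+\sigma)H_2(\sigma)\Big\}.\tag{6.1}$$
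The inequality of Bousquet (2002) gives
$$\log Ee^\zeta\le E\zeta+(n\sigma^2+2bE\zeta)(e^b-1-b)/b^2 .\tag{6.2}$$

**Lemma 5.** *If $0<\varepsilon\le\sqrt2$ and*
$$\int_{\varepsilon^2/4}^\varepsilon H^{1/2}(u)\,du\le n^{1/2}\varepsilon^2,$$
*then $R\le Cn\varepsilon^2$ for an absolute constant $C$.*

*Proof.* Since $H$ is nonincreasing, $H(\varepsilon)\le4n\varepsilon^2$. The quantity $e^R$ is subadditive over unions of classes. It therefore suffices to bound the regret of a finite subclass lying in one bracket $[f_-,f_+]$ of size $\varepsilon$.

Let $m=\int f_+$, so that $1\le m\le(1+\varepsilon)^2\le6$, and put $g=f_+/m$. Then $h(p,g)\le2\varepsilon$ for $p$ in the subclass. Under $g$, the functions $\phi=p/g-1$ are centered and bounded by $6$. Their $L_2$ norms are at most $(1+\sqrt6)h(p,g)\le7\varepsilon$.

A Hellinger bracket of size $u$, truncated at $f_+$, gives an $L_2(g)$ bracket of size at most $2\sqrt m\,u\le5u$. Hence $H_2(x)\le H(x/5)$. By (6.1) and the hypothesis, $E_g\zeta\le Cn\varepsilon^2$. Finally,
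$$\int\max_pp^n\,d\mu^n=E_g\max_\phi\prod_{i=1}^n\{1+\phi(Y_i)\}\le E_ge^\zeta,$$
and (6.2) completes the proof. □

Thus the entropy condition of Wong and Shen yields (1.4) for every statistic. For the full sample we obtain the following form of their theorem.

**Corollary 1.** *For any $c_1,c_2>0$ with $c_1+2c_2<1$, there are $c_3,c_4>0$, depending only on $c_1$ and $c_2$, such that (1.1) implies (1.2), with $\sqrt2$ in place of $4$.*

*Proof.* We may assume $\varepsilon\le\sqrt2$. For large $L$, apply Theorem 1 with exponents $c_i(L+1)/L$ and with $r=Ln\varepsilon^2/(L+1)$. By (1.3), the conclusion holds as soon as $R\le n\varepsilon^2/C'$, where $C'=C'(c_1,c_2)$.

Take $c_3=M^2$ and $c_4=1/(2M)$, where $M\ge1$. The monotonicity of $H$ and (1.1) give
$$M^2\int_{\varepsilon^2/(4M^2)}^{\varepsilon/M}H^{1/2}(u)\,du=\int_{\varepsilon^2/4}^{M\varepsilon}H^{1/2}(u/M^2)\,du\le2M\int_{\varepsilon^2/4}^{\varepsilon}H^{1/2}(u/M^2)\,du\le n^{1/2}\varepsilon^2 .$$
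So Lemma 5 applies at $\varepsilon/M$, and $R\le Cn\varepsilon^2/M^2$. Choose $M$ large. □

## 7. Lower bounds

The three parts of the following theorem concern the threshold, the divergence and the exponents in (1.4).

**Theorem 5.**

(i) *Let $\mathscr F$ be any countable class. Adjoin a point $\partial$ to the sample space, and let $p_0$ be the point mass at $\partial$. There is a statistic for which $\sup_{p\in\mathscr F}\Lambda_p\ge1$ a.s., while*
$$D_L(p)\ge\min(R,n/16)-1\qquad\text{for all }p\in\mathscr F,\ L\ge1 .$$

(ii) *For all integers $n,M\ge2$, there are a class with $R\le2$, a density $p_0$ and a statistic for which $\sup_{p\in\mathscr F}\Lambda_p\ge1$ a.s., while $D(p)\ge\log M$ for all $p\in\mathscr F$.*

(iii) *If $c_1,c_2>0$ and $c_1+2c_2>1$, there are densities $p$ and $p_0$ such that, with $T=Y$ and $\varepsilon=h(p,p_0)$,*
$$e^{c_2n\varepsilon^2}P(\Lambda_p\ge e^{-c_1n\varepsilon^2})\to\infty\qquad\text{as }n\to\infty .$$

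*Proof.* (i) If $R<\infty$, let $\mathscr F'=\mathscr F$ and $R'=R$. Otherwise let $\mathscr F'$ be a finite subclass with regret $R'\ge n$. Then $w=e^{-R'}\sup_{p\in\mathscr F'}p^n$ is a density on $\mathscr Y^n$.

Define $T$ as follows. If at least half of the observations equal $\partial$, draw $T$ from $w$. Otherwise let $T=Y$ with probability $e^{-R'}$, and let $T$ be a special symbol $*$ with the remaining probability. Under $p_0$, $T$ has density $w$. Under $p\in\mathscr F$, it has density $e^{-R'}p^n$ on $\mathscr Y^n$. Hence $\sup_{p\in\mathscr F'}\Lambda_p=1$ a.s.

Let $p\in\mathscr F$. If $h^2(p,q)\le1/16$, then $q$ gives mass at most $1/16$ to $\partial$. At least half of the observations then equal $\partial$ with probability at most $2^n16^{-n/2}=2^{-n}$. By the Cauchy–Schwarz inequality,
$$e^{-D(q)}\le P_q(T\ne*)\le e^{-R'}+2^{-n}.$$
For every other $q$ we have $nh^2(p,q)>n/16$. The two bounds together prove (i).

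(ii) For $j=1,\dots,M$, let $p_j$ put mass $2/(nM)$ at $j$ and the rest at $0$. Then $e^R\le(1+2/n)^n\le e^2$. Let $p_0$ be the point mass at a further point $\partial$. Let $T$ be the first nonzero observation, or $0$ if there is none, with $\partial$ replaced by a uniform draw from $\{1,\dots,M\}$.

Under $p_0$, $T$ is uniform on $\{1,\dots,M\}$. Under $p_j$, it takes only the values $0$ and $j$, and
$$P_{p_j}(T=j)=1-\{1-2/(nM)\}^n\in[1/M,\,2/M].$$
Thus $\Lambda_{p_T}\ge1$, and $e^{-D(p_j)}\le2/M^2\le1/M$.

(iii) Choose $c\in(0,1)$ with $1-2c_2<c<c_1$. For small $x>0$, put $a=cx^2$ and $s=2(1-c)^{1/2}x$. On a three-point space let
$$p_0=\big(\tfrac12,\tfrac12,0\big),\qquad p=\big(\tfrac12(1-a)(1+s),\ \tfrac12(1-a)(1-s),\ a\big).$$
As $x\to0$ we have $\varepsilon^2\sim a+s^2/4=x^2$. So $1-a\ge e^{-c_1\varepsilon^2}$ for small $x$.

Let $z$ be the relative frequency of the first point. The event in (iii) contains the event
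$$z\log(1+s)+(1-z)\log(1-s)\ge0,$$
that is, $z\ge\tfrac12+\tfrac s4(1+o(1))$. For fixed $x$, Cramér's theorem shows that this event has probability $e^{-nI_x+o(n)}$. As $x\to0$,
$$I_x\sim s^2/8\sim(1-c)\varepsilon^2/2 .$$
Since $(1-c)/2<c_2$, any sufficiently small fixed $x$ proves (iii). □

By part (i), suppose (1.4) holds at some $r$ for all statistics and all $p_0$ on the enlarged space, with right side less than one. Then $r>\min(R,n/16)-1$. For classes with $R\le n$, the regret therefore determines the threshold for arbitrary statistics, up to multiplicative and additive constants. Part (iii) and Corollary 1 determine the admissible exponents in (1.2), apart from the boundary line $c_1+2c_2=1$, which we leave open.
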